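# On Simplex Faces of Polytopes and the Staircase of the Balinski–Tucker Tableau

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal tableau of Balinski and Tucker has a staircase sign pattern in which columns are ordered one at a time. We ask how many columns can share a step. By polarity, this leads to the question of how large a simplex must occur among the faces of a polytope. We prove that a polytope in which every $k$ or fewer facets have a common point has a $k$-dimensional simplex as a face. It follows that *every* $d$-polytope with $n$ vertices has a simplex face of dimension $\lfloor d/\ln n\rfloor$, which is best possible up to a constant factor. This extends the vertex bound of Blind and Blind from triangles to simplices of all dimensions. It also proves Kalai's cube–simplex conjecture for polytopes with $2^{o(d)}$ vertices. Furthermore, every solvable linear program with $n$ variables has a Balinski–Tucker tableau with at most $1+\log_2(n+1)$ steps on each side, and some programs need $1+\frac12\log_2 n$. For explicitly listed rational vertices or constraints, the faces and the tableaus are found in polynomial time.

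**Key words:** Linear programming, degeneracy, the simplex tableau, faces of polytopes, Helly-type theorems.

## 1 Introduction

We study the primal-dual pair

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge 0\},\qquad (D)\quad \max\{b^Ty:\ s=c-A^Ty\ge 0\},$$

in which $A$ has $m$ rows, $n\ge2$ columns and rank $m$. Both problems are assumed solvable. Their sets of optimal vectors $x$ and $s$ are written $\mathcal F_P$ and $\mathcal F_D$. The starting point is the following classical fact.

**Lemma 1** *There is a partition $(I,J)$ of $\{1,\dots,n\}$ such that $x_J=0$ on $\mathcal F_P$ and $s_I=0$ on $\mathcal F_D$, while $\bar x_I>0$ and $\bar s_J>0$ for some $\bar x\in\mathcal F_P$ and $\bar s\in\mathcal F_D$.*

Proof. See Goldman and Tucker [5]. □

Balinski and Tucker [1] exhibited such a strictly complementary pair by means of an optimal tableau whose signs form a staircase. Zhang [12], building on Megiddo [7], showed that the tableau can be recovered from the pair in strongly polynomial time. Tijssen and Sierksma [11] used it to measure the degeneracy of the optimal faces. In these constructions each column may occupy a step of its own. At a nondegenerate vertex, by contrast, one step holds all the columns. So the number and the width of the steps show how much nondegenerate structure survives in a degenerate problem.

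A wide first step is a simplicial face of the cone of feasible directions. A wide last step is a simplicial face of its polar. We are thus led to a basic question about polytopes: *how large a simplex must be a face of a $d$-polytope with $n$ vertices?* For points in general position all proper faces are simplices. The difficulty lies entirely in degeneracy, and perturbation does not help, because it creates faces that were not there before.

The following results are closest to this question. Blind and Blind [2], settling a conjecture of Kupitz, proved that a $d$-polytope without triangular faces has at least $2^d$ vertices. Kalai [6] conjectured that every polytope of sufficiently high dimension has a $k$-face which is a simplex or a combinatorial cube, and proved this for $k=2$. De Loera, Fang, Guo, Lu and Zheng [3] recently proved the conjecture for simple polytopes. For matroids, Nelson and Norin [9] showed that excluding large independent flats forces exponentially many elements. For general polytopes we know of no earlier superpolynomial bound on the number of vertices, even when tetrahedra are excluded.

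In this paper we answer the question up to a constant factor. If a $d$-polytope has no $k$-dimensional simplex face, where $2\le k\le d$, then it has at least

$$k\left(\frac{k}{k-1}\right)^{d-k+1}$$

vertices. For $k=2$ this is exactly $2^d$. In particular, there is always a simplex face of dimension $\lfloor d/\ln n\rfloor$. The bound comes from a Helly-type theorem: if every $k$ or fewer facets meet, then some face is a $k$-simplex. We also determine, within a factor of about two, how many steps a Balinski–Tucker tableau needs in the worst case. The answer is logarithmic in the number of variables.

The paper is arranged as follows. Section 2 translates staircases into chains of faces. Section 3 recalls the case of triangles. The new algorithms and the theorems they prove are in Section 4, and Section 5 contains concluding remarks.

We end the introduction with notation. For a basis $B$ with complement $N$ we write $\bar A=(\bar a_{ij})=A_B^{-1}A_N$, $\bar b=A_B^{-1}b$ and $\bar c=c_N-\bar A^Tc_B$.

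A *cone* is always pointed and polyhedral, and is regarded inside its linear span. A *ray* is an extreme ray, identified with a generator. A cone is *simplicial* if its rays are linearly independent. The only facet of a half-line is $\{0\}$. A $d$-polytope corresponds to a cone of dimension $d+1$, and its simplex faces with $k$ vertices correspond to simplicial faces of dimension $k$.

For a face $G$ of a cone $K$, the image of $K$ modulo the span of $G$ is a cone $K/G$. Its faces correspond to the faces of $K$ containing $G$, with the same codimensions. A face of codimension $q$ lies in at least $q$ facets. We call it *simple in $K$* if it lies in exactly $q$. Equivalently, $K/G$ is simplicial, or the interval $[G,K]$ of the face lattice is Boolean. Polarity exchanges simple faces of codimension $q$ with simplicial faces of dimension $q$. See [13] for these standard facts.

## 2 Staircases and Chains of Faces

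Let $B$ be an optimal basis with $|B\cap I|=\operatorname{rank}A_I$. Then $|N\cap I|=\dim\mathcal F_P$ and $|B\cap J|=\dim\mathcal F_D$. On the respective optimal faces,

$$x_i=\bar b_i-\sum_{j\in N\cap I}\bar a_{ij}x_j\quad(i\in B\cap I),\qquad s_j=\bar c_j+\sum_{i\in B\cap J}\bar a_{ij}s_i\quad(j\in N\cap J).\tag{1}$$

Call a row $i\in B\cap I$ *degenerate* if $\bar b_i=0$, and a column $j\in N\cap J$ degenerate if $\bar c_j=0$.

A *primal staircase* is an ordered partition of $N\cap I$ into nonempty *steps* $N_1,\dots,N_h$ with the following property: each degenerate row has no positive entry in the first step on which it is nonzero. With three steps, the rows of $B\cap I$ can be grouped as

$$\begin{array}{c||c|c|c}\bar b&N_1&N_2&N_3\\ \hline +&*&*&*\\ 0&\ominus&*&*\\ 0&0&\ominus&*\\ 0&0&0&\ominus\end{array}$$

where $\ominus$ is a nonpositive block without zero rows and $*$ is arbitrary.

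Similarly, a *dual staircase* is an ordered partition of $B\cap J$ such that each degenerate column has no negative entry in the first step on which it is nonzero. Splitting a step into single indices, in any order, preserves these properties. A tableau with both staircases is a *Balinski–Tucker tableau*.

**Theorem 1** *A Balinski–Tucker tableau exists. Given a strictly complementary pair, one can be found in strongly polynomial time.*

Proof. See [1] for the first statement and [12] for the second. □

**Remark 1** Putting $x_j=\epsilon^t$ for $j\in N_t$ in (1), with $\epsilon>0$ small, gives a point in the relative interior of $\mathcal F_P$. The number of steps is thus the number of orders of magnitude used in this construction.

Both sides can be treated at once. Let $z_i$, $i\in Z$, be nonzero linear forms on a $d$-dimensional space, such that $C=\{z_i\ge0,\ i\in Z\}$ is a cone of dimension $d$. A *staircase for $C$* is a sequence of disjoint nonempty sets $N_1,\dots,N_h\subseteq Z$ satisfying two conditions.

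- The forms indexed by their union are a basis of the dual space.
- In the expansion $z_i=\sum_j\alpha_{ij}z_j$ of each form in this basis, the first step containing a nonzero coefficient contains no negative one.

**Lemma 2** *Let*

$$\{0\}=C_0\subsetneq C_1\subsetneq\cdots\subsetneq C_h=C,\qquad C_{t-1}\text{ simple in }C_t,\tag{2}$$

*be a chain of faces. For each facet of $C_t$ containing $C_{t-1}$, put into $N_t$ the index of one form defining that facet. Then $N_1,\dots,N_h$ is a staircase for $C$. Conversely, every staircase with $h$ steps gives a chain (2).*

Proof. Let $L_t$ be the span of $C_t$. Since $C_t/C_{t-1}$ is simplicial, the forms $z_j$, $j\in N_t$, are coordinates on $L_t/L_{t-1}$. In these coordinates $C_t/C_{t-1}$ is the nonnegative orthant. It follows that the sets $N_t$ are disjoint, that their union indexes a basis, and that

$$L_t=\{z_j=0:\ j\in N_{t+1}\cup\dots\cup N_h\}.\tag{3}$$

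Suppose the first nonzero coefficients of $z_i$ occur in $N_t$. Then $z_i$ vanishes on $L_{t-1}$ and is nonnegative on the orthant $C_t/C_{t-1}$. Hence $\alpha_{ij}\ge0$ for $j\in N_t$.

Conversely, given a staircase, define $L_t$ by (3) and let $C_t=C\cap L_t$. Consider the point of $L_t$ with $z_j=\epsilon^q$ for $j\in N_q$, $q\le t$. For small $\epsilon>0$, every form that does not vanish on $L_t$ is positive there. So $C_t$ spans $L_t$.

On $L_t$, every form $z_i$ vanishing on $L_{t-1}$ is a nonnegative combination of the $z_j$, $j\in N_t$. Thus at most $|N_t|$ facets of $C_t$ contain $C_{t-1}$. As $|N_t|$ is the codimension of this face, it is simple. □

Fix vertices $x^*$ of $\mathcal F_P$ and $s^*$ of $\mathcal F_D$. Let $C_P$ and $C_D$ be the cones of feasible directions of the optimal faces at these vertices. The cone $C_P$ lies in $\ker A_I$ and is defined by the forms $x_i$ with $i\in I$ and $x_i^*=0$. All of these are positive at $\bar x-x^*$, so Lemma 2 applies. The same holds for $C_D$, with the forms $s_j$ such that $j\in J$ and $s_j^*=0$.

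**Lemma 3** *Any staircase for $C_P$ and any staircase for $C_D$ are the two staircases of a single Balinski–Tucker tableau, whose basic solutions are $x^*$ and $s^*$.*

Proof. Let $U\subseteq I$ and $V\subseteq J$ be the unions of the respective steps, and let $B=(I\setminus U)\cup V$.

Since $x_U$ are coordinates on $\ker A_I$, the columns of $A_{I\setminus U}$ are a basis of the column space of $A_I$. Since $s_V$ are coordinates on the affine hull of $\mathcal F_D$, the map $y\mapsto A_V^Ty$ is a bijection from $\ker A_I^T$ to $\mathbb R^V$. Hence $|B|=m$, and $A_B^Ty=0$ implies $y=0$. So $B$ is a basis.

We have $x_N^*=0$ and $s_B^*=0$, which identifies its basic solutions. The required signs are read off from (1). □

## 3 Blind and Blind's Theorem

The smallest case of our question is settled by the following result of [2]. We include a short proof, for which no novelty is claimed, because it shows what has to be changed.

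**Theorem 2** *A $d$-polytope, $d\ge1$, without triangular $2$-faces has two disjoint facets, and has at least $2^d$ vertices.*

Proof. The case $d=1$ is clear. For $d\ge2$, take a facet $F$ and slightly perturb the height above $F$ to a generic affine function. Let $u$ be the lowest vertex outside $F$. Then the vertices lower than $u$ are exactly those of $F$.

The descending edges at $u$ correspond to the vertices of the vertex figure lying in an open halfspace. Such vertices induce a connected graph. If there were at least two descending edges, some two of them would therefore span a $2$-face with highest vertex $u$. All its other vertices would lie in $F$, and it would be a triangle.

Hence exactly one edge descends from $u$. A facet through $u$ which omits this edge has $u$ as its lowest vertex, so it misses $F$. The vertex bound follows by induction. □

**Remark 2** Every face spanned by descending edges at $u$ is a pyramid with apex $u$. To find a large simplex one might choose such a pyramid and start again in its base, but nothing ensures that the base is large. We avoid this choice. We pass to the *whole* vertex figure and remember which halfspace is the descending one. The statement proved by induction must then involve a linear objective.

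## 4 The New Algorithms

We give three algorithms. The first finds a simplicial face together with an equally long list of facets that block an objective. The second calls the first repeatedly to find a large simplicial face. The third uses the second to build a tableau.

The first algorithm rotates a hyperplane until it meets a ray, by the usual ratio test, and then factors out that ray.

**The Rotation Algorithm (RA)**

- Input: A cone $K$ and a linear form $g$.
- Output: A face $S$ of $K$ and a list $F_1,\dots,F_k$ of facets of $K$.

**Step 1** If $g\ge0$ on $K$, return $S=\{0\}$ and the empty list.

**Step 2** Choose a ray on which $g<0$, and a facet $F_1$ not containing it. Let $\varphi$ be a linear form, nonnegative on $K$, which defines $F_1$.

**Step 3** Let
$$\theta:=\max\left\{\frac{-g(v)}{\varphi(v)}:\ v\text{ a ray of }K,\ v\notin F_1\right\}.$$
Let $u$ be a ray attaining the maximum, and put $g':=g+\theta\varphi$.

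**Step 4** Apply (RA) to $K/u$ and $g'$. Let $S$ and $F_2,\dots,F_k$ be the faces of $K$ corresponding to its output. Return $S$ and $F_1,\dots,F_k$.

**Remark 3** The facet in Step 2 exists because the intersection of all facets is $\{0\}$. By its choice, $\theta>0$. Since $g'(u)=0$, the form $g'$ is defined on $K/u$. The dimension drops at each call, so the algorithm stops. Ties in Step 3 may be broken arbitrarily.

**Theorem 3** *For the algorithm (RA) the following hold:*

*1). $g\ge0$ on $K\cap F_1\cap\dots\cap F_k$;*

*2). $S$ is simplicial of dimension $k$, and $g<0$ on $S\setminus\{0\}$;*

*3). if $K$ is given by rational generators and $g$ is rational, the algorithm can be run in polynomial time.*

Proof. We prove 1) and 2) by induction on $\dim K$. Both are clear if the algorithm stops at Step 1. Otherwise Step 3 gives

$$g'=g\ \text{ on }F_1,\qquad g'(v)\ge0\ \text{ for every ray }v\notin F_1,\qquad g(u)=-\theta\varphi(u)<0.\tag{4}$$

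By induction $g'\ge0$ on $K\cap F_2\cap\dots\cap F_k$. With the first relation in (4), this gives 1).

Also by induction, $S/u$ is simplicial of dimension $k-1$, and $g'$ is negative at its nonzero points. Let $v\ne u$ be a ray of $S$. Its image in $S/u$ need not be a ray, but it is nonzero, so $g'(v)<0$. By (4), $v\in F_1$ and $g(v)<0$. Thus $g$ is negative on every ray of $S$, and

$$S=\mathbb R_+u+(S\cap F_1).$$

Since $\varphi(u)\ne0$, the quotient map is injective on $\ker\varphi$. It therefore maps $S\cap F_1$ isomorphically onto $S/u$. Hence $S\cap F_1$ is simplicial of dimension $k-1$, and $u$ lies outside its span. This proves 2).

For 3) we keep the original coordinates. Every ray of a quotient is the image of an input generator, and linear programming identifies these generators. If $v$ is the ray chosen in Step 2, we take for $\varphi$ a vertex of the polyhedron of forms which are nonnegative on the current cone and satisfy $\varphi(v)=1$. This form is determined by input generators, so it has polynomial size.

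After $t$ calls, the current objective is $g+\sum_{i\le t}\theta_i\varphi_i$. It vanishes on the chosen generators $u_1,\dots,u_t$. Since $\varphi_i(u_j)=0$ for $j<i$ and $\varphi_i(u_i)>0$, these equations form a nonsingular triangular system for the $\theta_i$. So these numbers have polynomial size as well. □

Our Helly-type theorem follows at once.

**Corollary 1** *Let $k\ge1$. If every $k$ or fewer facets of a polytope of positive dimension have a common point, then the polytope has a $k$-dimensional simplex as a face.*

Proof. Run (RA) on the cone over the polytope, with $g$ negative at all its nonzero points. By 1), the returned facets meet only in $0$, so there are at least $k+1$ of them. By 2), some simplex face has at least $k+1$ vertices. □

**Remark 4** Corollary 1 is exact. In a product of $k$-simplices every $k$ facets meet, and no face is a $(k+1)$-simplex. For simple polytopes, the connection between simplex faces and minimal non-intersecting families of facets is familiar from extremal contractions and flips; see Reid [10] and McMullen [8]. Those arguments move the facets. Ours leaves them fixed and needs no simplicity.

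With the actual objective in place of $g$, Theorem 3 becomes a statement about pivoting.

**Corollary 2** *Suppose (P) has a strictly positive feasible point, and let $x$ be a vertex of the feasible region. Suppose that, whenever at most $k$ of the variables vanishing at $x$ are fixed at zero, a feasible point better than $x$ remains. Then some basis for $x$ has $k+1$ nonbasic variables with negative reduced cost, each of which can be increased alone by a positive amount.*

Proof. Apply (RA) to the cone of feasible directions at $x$, with objective $c$. Each facet is defined by a variable vanishing at $x$, so $\dim S\ge k+1$.

Extend $\{0\}\subsetneq S$ to a chain (2), raising the dimension by one at a time. Lemmas 2 and 3, applied with zero objective, give a basis for $x$. The directions belonging to its first step are the rays of $S$. They are feasible and improving. □

A short list of facets without a common ray must contain a facet that misses many rays. The second algorithm repeatedly passes to such a facet.

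**The Face Algorithm (FA)**

- Input: A cone $K\ne\{0\}$.
- Output: A simplicial face of $K$.

**Step 0** Choose a linear form $g$ that is negative on $K\setminus\{0\}$. Let $G:=K$.

**Step 1** Apply (RA) to $G$ and $g$, and record the face it returns.

**Step 2** Replace $G$ by a returned facet with the fewest rays. If $G\ne\{0\}$, go to Step 1.

**Step 3** Return a recorded face of largest dimension.

We come to the main theorem of the paper. In it, $n$ counts vertices.

**Theorem 4** *Let $Q$ be any polytope of dimension $d\ge1$ with $n$ vertices. Applied to the cone over $Q$, the algorithm (FA) finds a simplex face with $k\ge2$ vertices such that*

$$n\ \ge\ k\left(\frac{k}{k-1}\right)^{d-k+1}.\tag{5}$$

*Consequently*

$$k>\frac d{\ln n}\qquad\text{and}\qquad k>\frac{d}{2+2\ln(n/d)}.\tag{6}$$

*In particular, $Q$ has a simplex face of dimension $\lfloor d/\ln n\rfloor$. If the vertices are rational and listed in the input, the algorithm runs in polynomial time.*

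Proof. Consider one round, in which (RA) returns $k'$ facets of $G$. By part 2) of Theorem 3, the face recorded in this round has dimension $k'$, so $k'\le k$. By part 1), the returned facets have no common ray. In the first round every facet contains a ray, and so $k\ge2$.

Every ray of $G$ is missed by one of the $k'$ facets. Hence one of them misses at least a fraction $1/k$ of the rays. Step 2 therefore multiplies the number of rays by at most $1-1/k$, and lowers the dimension by exactly one.

After $d+1-k$ rounds, $G$ has dimension $k$ and so has at least $k$ rays. This gives $n(1-1/k)^{d+1-k}\ge k$, which is (5).

Next we use
$$\left(\frac k{k-1}\right)^{k-1}\le\min\{k,e\},\qquad \frac k{k-1}>e^{1/k}.$$
With (5), these give $n>e^{d/k}$ and $n>(k/e)e^{d/k}$. The former is the first inequality in (6). Writing $t=d/k$ and using $t\le e^{t/2}$, the latter gives
$$n/d>e^{t-1}/t\ge e^{t/2-1},$$
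which is the second.

Since $k-1\ge\lfloor d/\ln n\rfloor$, the simplex found has a face of the stated dimension. Finally, (RA) is called $d+1$ times, each time on a cone generated by input vertices. □

**Remark 5** Theorem 4 is best possible up to a constant factor. The join of $p$ cubes of dimension $q$ has $d=p(q+1)-1$ and $n=p2^q$. Its faces are joins of faces of the cubes, so its largest simplex face has $2p$ vertices. This is $O(d/(1+\ln(n/d)))$ for all $p,q\ge1$.

If $q\to\infty$ and $\ln p=o(q)$, then $2p=(2\ln2+o(1))\,d/\ln n$. The best constant in the first inequality of (6) thus lies between $1$ and $2\ln2<1.39$.

**Remark 6** By Theorem 4, a $d$-polytope with at most $e^{d/k}$ vertices has a $k$-simplex as a face. So the cube–simplex conjecture holds for every family of polytopes with $2^{o(d)}$ vertices, and for such families the cube is never needed.

The order $d/(1+\ln(n/d))$ also governs the neighborliness of randomly projected simplices and cross-polytopes, and hence sparse recovery with random matrices; see Donoho and Tanner [4]. A weak form of that phenomenon holds for arbitrary matrices.

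**Corollary 3** *Let $A$ be an $m\times n$ matrix of rank $m\ge2$ whose columns have Euclidean length one and are pairwise nonparallel. There is a sign pattern with more than $m/\ln(2n)$ nonzero entries such that every $x$ with this pattern is the unique solution of $\min\{\|x'\|_1:\ Ax'=Ax\}$.*

Proof. The polytope $\operatorname{conv}\{\pm A_j\}$ has $2n$ vertices and is not a simplex. By Theorem 4 it has a proper simplex face with vertices $\sigma_jA_j$, $j\in T$, where $\sigma_j=\pm1$ and $|T|>m/\ln(2n)$.

Choose $y$ with $y^TA_j=\sigma_j$ for $j\in T$ and $|y^TA_j|<1$ otherwise. Let $x$ have support $T$ and signs $\sigma$. If $Ax'=Ax$, then
$$\|x'\|_1\ge y^TAx'=\|x\|_1,$$
with equality only if $x'$ is supported on $T$. The vertices of the face are affinely independent and lie in a hyperplane missing the origin. So the columns of $A_T$ are linearly independent, and equality forces $x'=x$. □

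We now return to the tableau. For a cone $C$, let $\operatorname{ex}(C)\ge0$ be the number of its facets minus its dimension. The next lemma says that a step which cannot be widened halves this excess. It is the polar analogue of a standard count for independent flats of matroids (cf. [9]).

**Lemma 4** *Let $G\ne\{0\}$ be a simple face of $C$, and suppose no facet of $G$ is simple in $C$. Then*
$$\operatorname{ex}(G)+1\le\tfrac12\,(\operatorname{ex}(C)+1).$$

Proof. Let $q$ be the codimension of $G$. Exactly $q$ facets of $C$ contain $G$, so exactly $\operatorname{ex}(C)+\dim G$ do not.

A facet $H$ of $G$ has codimension $q+1$ in $C$ and is not simple. It therefore lies in at least two facets of $C$ that do not contain $G$. Each of these meets $G$ exactly in $H$, and so is counted for no other facet of $G$. Thus

$$2\,(\operatorname{ex}(G)+\dim G)\le\operatorname{ex}(C)+\dim G.$$

Since $\dim G\ge1$, the lemma follows. □

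**The Staircase Algorithm (SA)**

- Input: A strictly complementary pair, and vertices $x^*$ of $\mathcal F_P$ and $s^*$ of $\mathcal F_D$.
- Output: A Balinski–Tucker tableau.

**Step 0** Read off $I$ and $J$. Let $C:=C_P$.

**Step 1** If $C=\{0\}$, go to Step 4. Otherwise record $C$ and apply (FA) to its polar cone. Let $G$ be the corresponding simple face of $C$.

**Step 2** While some facet of $G$ is simple in $C$, replace $G$ by that facet.

**Step 3** Let $C:=G$ and go to Step 1.

**Step 4** Construct a chain for $C_D$ in the same way. Convert the two chains into a tableau by Lemmas 2 and 3.

**Remark 7** If no vertices are prescribed, Megiddo's algorithm [7] supplies them. Let $\delta_P\le m$ and $\delta_D\le n-m$ be the numbers of degenerate rows and degenerate columns. They depend only on the vertices. For instance,
$$\delta_P=|\{i\in I:\ x_i^*=0\}|-\dim\mathcal F_P,$$
which also shows that $\operatorname{ex}(C_P)\le\delta_P$.

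**Theorem 5** *For any optimal vertices $x^*$ and $s^*$, the algorithm (SA) yields a Balinski–Tucker tableau with these basic solutions, and the following hold:*

*1). the primal staircase has at most $1+\log_2(\delta_P+1)$ steps, and the dual staircase has at most $1+\log_2(\delta_D+1)$;*

*2). on either side, if the first $t$ steps contain $d_t$ indices in total, then step $t$ contains more than $(d_t-1)/\ln n$ of them;*

*3). for rational data the algorithm runs in polynomial time.*

Proof. We treat the primal side, the dual one being identical. If $C_P=\{0\}$ there are no steps. Otherwise, the face $G$ found in Step 1 is proper, and it stays simple during Step 2. So the recorded cones, in increasing order, form a chain (2) with $C_h=C_P$.

For $t\ge2$, Lemma 4 applies to $C_{t-1}\subset C_t$. Therefore

$$1\le\operatorname{ex}(C_1)+1\le2^{-(h-1)}(\delta_P+1),$$

which is 1).

The cone $C_t$ has dimension $d_t$ and at most $n$ facets. If $d_t\ge2$, its polar is the cone over a $(d_t-1)$-polytope with at most $n$ vertices. By Theorem 4, the face found in Step 1 has codimension greater than $(d_t-1)/\ln n$. Step 2 can only increase the codimension. This proves 2), the case $d_t=1$ being trivial.

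Every cone that occurs is described by a submatrix of $A$ and index sets, and its polar is generated by the restrictions of its defining forms. Its dimension, its facets, and the facets containing a given face are found by polynomially many linear programs of polynomial size. Each replacement in Step 2 or Step 3 lowers a dimension. With Theorem 4 this gives 3). □

Finally, we show that the logarithm cannot be avoided.

**Theorem 6** *For every $h\ge2$ there is a program (P) with $n=4^{h-1}$ variables for which every primal staircase has at least $h=1+\frac12\log_2n$ steps.*

Proof. Let $K_1$ be a half-line. Given $K_h$, let $Q_h$ be a polytope whose cone is $K_h\times K_h$, and let $K_{h+1}$ be the cone over $Q_h\times Q_h$. Then $K_h$ has $4^{h-1}$ facets.

We claim that every chain (2) for $K_h$ has at least $h$ steps. This is clear for $h=1$. For the induction we use one observation. If a chain in a product of lattices has Boolean intervals, so does its projection to any factor, after repeated elements are deleted. Indeed, an interval in a product is a product of intervals, and each of these is isomorphic to a subinterval of it.

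Consider a chain (2) for $K_{h+1}$. Its first nonzero member is simplicial, so it corresponds to a face $F\times F'$ of $Q_h\times Q_h$ which is a simplex. One of the two factors, say $F'$, must then be a vertex. The rest of the chain lies in the lattice $[F,Q_h]\times[F',Q_h]$.

The vertex $F'$ is a ray of just one of the two copies of $K_h$ in $K_h\times K_h$. Hence $[F',Q_h]$ has the entire face lattice of the other copy as a direct factor. By the observation and induction, the rest of the chain has at least $h$ steps. This proves the claim.

The facet forms of $K_h$ identify it with $W\cap\mathbb R^n_+$ for a subspace $W$ containing a positive vector. Choose $A$ of full row rank with kernel $W$, and let $b=0$ and $c=0$. Then $\mathcal F_P$ is $K_h$, and its only vertex is $0$. The theorem follows from the converse part of Lemma 2. □

## 5 Conclusions

We have shown that degeneracy cannot remove all large simplices from a polytope unless the polytope has exponentially many vertices. A simplex face of dimension $\lfloor d/\ln n\rfloor$ is always present, and this order is correct. In linear programming terms, the columns of a Balinski–Tucker tableau can always be grouped into logarithmically many steps, however degenerate the problem is.

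Some questions are not settled here. Our argument uses the number of vertices, so it does not prove the cube–simplex conjecture for all polytopes. The constant in Theorem 4 is located only between $1$ and $2\ln2$, and we expect joins of cubes to be asymptotically extremal. Lastly, our algorithms solve auxiliary linear programs. We do not know whether a short staircase can be obtained from a strictly complementary pair using only eliminations and ratio tests, as the tableau in [12] is.
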